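# A block synthetic data approach for FDR control in change-point detection under serial dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic data filter of Sun, Bi and Liu controls the false discovery rate (FDR) of detected change points asymptotically, for independent and light-tailed observations. This paper gives a block version with a finite-sample guarantee under serial dependence. Training and validation blocks of length $b$ are separated by gaps of length $g$, and a report is issued only if it contains at least $r$ intervals. For every piecewise stationary sequence of length $n$ with $\beta$-mixing coefficients $\beta(\cdot)$, the FDR at nominal level $\alpha$ is at most $\alpha+3n\beta(g)/\{(b+g)r\}$. The bound holds in every dimension, without moment conditions, and for any detector that selects disjoint intervals from the training blocks. The amount of dependence that the filter tolerates is optimal in order. Consider at least $K\to\infty$ mean shifts of fixed size and spacing at least $\Delta$, noise averages that shrink at the square-root rate, and a known bound of order $\ell^{-a}$ on $\beta(\ell)$. A filter tuned to $\Delta$ and $K$ controls the FDR and has power tending to one if $K\Delta^{1+a}/n\to\infty$. If this ratio tends to zero, no procedure with FDR at most $\alpha$ has limiting worst-case power above $\alpha$.

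## Introduction

Algorithms for multiple change-point (MCP) detection often return spurious locations, and the false discovery rate is a natural measure of this error when changes are numerous. For univariate means, FDR guarantees were obtained by Hao et al.[1] and Li et al.[2]. Building on the odd–even split of Zou et al.[3], Chen et al.[4] treated general parametric models through mirror statistics.

Sun et al.[5] introduced the synthetic data (SD) filter, which compares a CUSUM statistic on the even observations with a Gaussian multiplier copy built from the odd ones. Their main theorem gives asymptotic FDR control. It assumes independent data, sub-exponential scores, a detector that finds every change, and spacings that grow polynomially in the sample size. In growing dimension it covers only the $\ell_\infty$ norm. Finite-sample, distribution-free control has since been proved by Wei et al.[6], who permute the even observations, and by Davis & Walther[7], who combine local tests over many scales. Both papers work with independent observations.

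Serial dependence causes two difficulties. The training half carries information about the validation half, which a detector may exploit. The validation statistics also depend on each other, and Zhang[8] showed that mirror thresholds can then fail badly. For dependent sequences, Cheng et al.[9] proved asymptotic FDR control with univariate stationary Gaussian noise, while Dette et al.[10] and Cho & Kirch[11] established asymptotic guarantees for the estimated segmentation. A finite-sample FDR bound for arbitrary detectors under general mixing does not appear to be available. Nor does it appear to be known how much dependence FDR control can tolerate.

This paper addresses both questions with a block SD filter, in which block permutations replace the Gaussian multipliers. Theorem 3.1 bounds its FDR for an arbitrary joint law of the data. Coupling the whole sample with independent blocks would add to the FDR an error that grows with the number of blocks. Theorem 3.1 divides that error by the minimum number of discoveries. For mean shifts under a known polynomial mixing bound and a square-root noise condition, Theorems 3.2–3.4 show that this gain is optimal in order when the number of changes diverges. They also exhibit regimes in which the filter has power tending to one, while every procedure controlling the familywise error rate (FWER) has limiting worst-case power at most $\alpha$.

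Several tools are borrowed. Gapped blocks are classical for mixing sequences; see Yu[12]. Kirch[13] studied block permutations for change-point tests. The threshold is the Selective SeqStep+ rule of Barber & Candès[14], with several synthetic copies as in Gimenez & Zou[15]. The leave-one-out step is adapted from Barber et al.[16]. Additive total variation corrections to error rates appear in Zhang[8] and Barber et al.[17]. The robust centre in the power analysis is the metric median of Nemirovsky & Yudin[18] and Hsu & Sabato[19]. For independent data, Theorem 3.1 is a variant of Theorem 2.1 of Wei et al.[6], and that case is not claimed as new.

## The block synthetic data framework for MCP

Let $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$ have an arbitrary joint law, and let $\mathcal S=\{\tau_1<\dots<\tau_{K_n}\}$ be the set of change points. Put $\tau_0=0$ and $\tau_{K_n+1}=n$, and call the integer intervals $(\tau_k,\tau_{k+1}]$ *segments*. A *model* consists of the law and $\mathcal S$. A *procedure* is a possibly randomized rule that returns a family $\mathcal T$ of disjoint intervals. All rules and statistics are measurable.

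**Definition 2.1 (False discovery).** *An interval is a false discovery if it contains no point of $\mathcal S$.*

With $F(\mathcal T)$ denoting the number of false discoveries, put

$$\mathrm{FDR}=\mathbb E\frac{F(\mathcal T)}{|\mathcal T|\vee1},\qquad \mathrm{FWER}=\Pr\{F(\mathcal T)\ge1\},\qquad \mathrm{Power}=\mathbb E\frac{|\mathcal T|-F(\mathcal T)}{K_n}.$$

If the intervals run between the midpoints of consecutive candidate locations, this is the FDR of Chen et al.[4] and Sun et al.[5]. Power is measured against all true changes, so changes missed by the detector count against it.

### Synthetic data generating process

Fix integers $b\ge1$ and $g\ge0$. Cut the time axis into $N=\lfloor n/(2b+2g)\rfloor$ consecutive *cycles* $C_1,\dots,C_N$, ignoring any remainder. Cycle $j$ has the form

$$\underbrace{\text{training block }\mathbf U_j}_{b}\quad\underbrace{\text{gap}}_{g}\quad\underbrace{\text{validation block }\mathbf V_j}_{b}\quad\underbrace{\text{gap}}_{g}.$$

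Let $\mathcal Z^O$ consist of the training blocks and any independent randomization used by the detector, and let $\mathcal Z^E=(\mathbf V_1,\dots,\mathbf V_N)$. The choice $b=1$, $g=0$ is the odd–even split.

A *detector* is any function of $\mathcal Z^O$ that returns disjoint intervals $G_1,\dots,G_{\hat K}$. Put $I_k=\{j:C_j\subset G_k\}$ and $\mathcal I_0=\{k:G_k\cap\mathcal S=\emptyset\}$.

**Definition 2.2 (Synthetic data).** *Fix $M\ge1$. Independently for each $k$, draw independent uniform permutations $\pi_{k,1},\dots,\pi_{k,M}$ of $I_k$. The $l$-th synthetic dataset for $G_k$ is $(\mathbf V_{\pi_{k,l}(j)})_{j\in I_k}$.*

### FDR control via the block SD filter

For each $k$, choose a real-valued statistic of a sequence of $|I_k|$ blocks. The choice may depend on $\mathcal Z^O$. Let $T_{k,0}$ be its value on $(\mathbf V_j)_{j\in I_k}$ and $T_{k,l}$ its value on the $l$-th synthetic dataset. The $\ell_q$-aggregated CUSUM of Sun et al.[5] is admissible for every $q$ and $d$.

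Set $B_k=1$ if $T_{k,0}$ is the largest of these $M+1$ values, with ties broken independently and uniformly at random, and set $B_k=0$ otherwise. Let $S_k\ge0$ be any function of $\mathcal Z^O$ and $(T_{k,0},\dots,T_{k,M})$ that is symmetric in the latter. Define

$$W_k=(2B_k-1)S_k .$$

For $M=1$, taking $S_k$ to be $|T_{k,0}-T_{k,1}|$ times the training CUSUM gives a statistic of the same form as the side-information statistic of Sun et al.[5].

Let $R^+(t)=\#\{k:W_k\ge t\}$, $R^-(t)=\#\{k:W_k\le-t\}$ and $\mathcal W=\{S_k:S_k>0\}$. For $\alpha\in(0,1)$, put

$$\hat t=\min\{t\in\mathcal W:\ 1+R^-(t)\le\alpha M R^+(t)\},\qquad \mathcal T=\{G_k:W_k\ge\hat t\},\tag{1}$$

where $\min\emptyset=\infty$. For a fixed integer $r\ge1$, the **block SD filter** reports $\mathcal T_r=\mathcal T$ if $|\mathcal T|\ge r$, and $\mathcal T_r=\emptyset$ otherwise.

## Theoretical results

### Finite-sample theory for FDR control

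Write $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and let $\mathcal L(X)$ be the law of $X$. The $\beta$-mixing coefficient across a gap of $\ell$ observations is

$$\beta(\ell)=\max_i d_{\rm TV}\big(\mathcal L(\mathbf z_{1:i},\mathbf z_{i+\ell+1:n}),\ \mathcal L(\mathbf z_{1:i})\otimes\mathcal L(\mathbf z_{i+\ell+1:n})\big).$$

It is nonincreasing in $\ell$ and vanishes for independent data.

**Condition 3.1 (Piecewise stationarity).** *Any two stretches of equal length in the same segment have the same law.*

**Condition 3.2 (Mixing envelope).** *$\beta(\ell)\le\phi(\ell)$ for all $\ell\ge0$, where $\phi$ is nonincreasing with values in $[0,1]$.*

The model of Sun et al.[5] satisfies both conditions with $\phi=0$. The main inequality requires neither, and is stated through the following quantity. Assign any law $Q_k$ on blocks to each segment $k$. For a cycle $C_j$ inside segment $k$, let $\epsilon_j$ be the total variation distance between $\mathcal L(\mathcal Z^O,\mathcal Z^E)$ and the law obtained when $\mathbf V_j$ is replaced by an independent draw from $Q_k$. Let $\Lambda$ be the sum of $\epsilon_j$ over all cycles contained in a single segment.

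**Lemma 3.1.** *If $C_j$ lies in segment $k$, then $\epsilon_j\le3\beta(g)+d_{\rm TV}(\mathcal L(\mathbf V_j),Q_k)$. Under Condition 3.1, the $Q_k$ can therefore be chosen so that $\Lambda\le3N\beta(g)$.*

**Theorem 3.1 (FDR control).** *For every model, every detector and all statistics as above, every choice of the $Q_k$, and every $r\ge1$,*

$$\mathrm{FDR}(\mathcal T_r)\le\mathbb E\frac{F(\mathcal T)}{|\mathcal T|\vee r}\le\alpha+\Big(1+\frac1M\Big)\frac{\Lambda}{r}.\tag{2}$$

*The same holds conditionally on $\mathcal Z^O$, with $\Lambda$ replaced by a nonnegative function of $\mathcal Z^O$ whose mean is $\Lambda$. In particular, under Condition 3.1,*

$$\mathrm{FDR}(\mathcal T_r)\le\alpha+\frac{6N\beta(g)}{r}\le\alpha+\frac{3n\beta(g)}{(b+g)r}.\tag{3}$$

The following corollary is immediate from (3).

**Corollary 3.1.** *Under Conditions 3.1 and 3.2, the filter run at level $\alpha/2$ with $r=\max\{1,\lceil12N\phi(g)/\alpha\rceil\}$ has FDR at most $\alpha$ for every $n$.*

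Compared with Theorems 3.1 and 3.2 of Sun et al.[5], these results need no independence and no condition on moments, detection accuracy, spacing, truncation or the norm. For independent data satisfying Condition 3.1, they give conditional FDR at most $\alpha$ with $r=1$. Under dependence, the choice $r\ge cN$ bounds the excess in (3) by $6\beta(g)/c$, whatever the value of $n$.

The dimension enters only through $\beta$. For example, suppose the data are a piecewise constant mean plus stationary Gaussian VAR(1) noise, with coefficient matrix $\mathbf A$, nonsingular covariance $\boldsymbol\Sigma$, and $\|\boldsymbol\Sigma^{-1/2}\mathbf A\boldsymbol\Sigma^{1/2}\|_{\rm op}\le\varrho<1$. The canonical correlations at lag $g+1$ are at most $\varrho^{g+1}$. By the Markov property, the mutual information across the gap is at most $d\varrho^{2g+2}/\{2(1-\varrho^2)\}$. Pinsker's inequality gives

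$$\beta(g)\le\tfrac12\varrho^{g+1}\sqrt{d/(1-\varrho^2)}.$$

For fixed $\varrho$, a sufficiently large multiple of $\log(nd)$ is thus a long enough gap, even with $r=1$.

### Power analysis

Fix a score map $\mathbf s$ into a finite-dimensional space with any norm $\|\cdot\|$. Write $\mathbf s(\mathbf z_i)=\boldsymbol\mu_i+\boldsymbol\zeta_i$, where $\boldsymbol\mu_i$ is deterministic and constant on segments. Let $\sigma,\kappa>0$, and let $K,\Delta$ be positive integers.

**Condition 3.3 (Noise level).** *For every interval $I$ inside a segment,*
$$\Pr\Big\{\Big\||I|^{-1}\sum_{i\in I}\boldsymbol\zeta_i\Big\|>\sigma|I|^{-1/2}\Big\}\le\frac1{16}.$$

**Condition 3.4 (Spacing and signal).** *There are at least $K$ change points, every segment has length at least $\Delta$, and $\|\boldsymbol\mu_{\tau+1}-\boldsymbol\mu_\tau\|\ge\kappa$ for every $\tau\in\mathcal S$.*

Condition 3.3 restricts a single quantile. It holds, for instance, if $\mathbb E\|\sum_{i\in I}\boldsymbol\zeta_i\|^2\le\sigma^2|I|/16$. Let $\mathcal P$ be the class of models satisfying Conditions 3.1–3.4. It is assumed nonempty, so that

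$$x:=\frac{n}{K\Delta}\ge1 .$$

The filter is now specialized. Choose integers $J\ge8$ and $D\ge1$, and set

$$b=g=h:=\Big\lfloor\frac{\Delta}{4J+4}\Big\rfloor,\qquad w=\Big\lfloor\frac{h}{10D}\Big\rfloor,\qquad u=\lceil\log_2J\rceil,\qquad M=\lceil4/\alpha\rceil .$$

1. *Block centres.* The *metric median* of a finite list is the member that minimizes the radius of a closed ball around it containing more than half of the list; ties go to the first such member. In a block of length $h$, take five consecutive parts of length $\lfloor h/5\rfloor$. In each of parts 1, 3 and 5, take $D$ sub-blocks of length $w$ separated by gaps of length $w$, and compute the metric median of their average scores. The centre $\hat{\boldsymbol\mu}$ of the block is the metric median of the three results.

2. *Detector.* Skip a uniformly random number of cycles from $\{0,\dots,J-1\}$. The intervals $G_k$ are the subsequent complete, consecutive groups of $J$ cycles. Each has length $4hJ<\Delta$.

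3. *Statistics.* Let $\hat{\boldsymbol\mu}_k^-$ and $\hat{\boldsymbol\mu}_k^+$ be the centres of the first and last training blocks in $G_k$, and put $S_k=\|\hat{\boldsymbol\mu}_k^--\hat{\boldsymbol\mu}_k^+\|$. Label a validation block 1 if its centre is strictly closer to $\hat{\boldsymbol\mu}_k^-$ than to $\hat{\boldsymbol\mu}_k^+$, and 0 otherwise. The statistic of a sequence of $J$ blocks is the sum of its first $u$ labels minus the sum of its last $u$ labels.

**Theorem 3.2 (Power).** *Suppose $w\ge\max\{1,1600\sigma^2/\kappa^2\}$ and $r\le\lceil K/2\rceil$. For every model in $\mathcal P$, this filter satisfies*

$$\mathrm{Power}\ge1-\frac{6u+3M}{J}-(6u+6+9x)\,p,\qquad p=3\{2^{-D}+D\phi(w)\}^2+3\phi(\lfloor h/5\rfloor).\tag{4}$$

The short-range coefficient $\phi(w)$ enters (4) only through a square. This is the purpose of the second median, and it avoids logarithmic losses in the mixing condition below.

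### Optimality

The next bound applies to all procedures, whether or not they split the data, and places no limit on the length of the reported intervals.

**Theorem 3.3 (Lower bound).** *Let $\mathbf s$ be the identity, and let $L$ be an odd integer with $3\le L\le K$. Suppose that*

$$x\,\max\big\{\phi(L\Delta),\ \exp(-9L\kappa^2\Delta/\sigma^2)\big\}\ge512L^5.\tag{5}$$

*Then every procedure with FDR at most $\alpha$ throughout $\mathcal P$ has power at most $\alpha+6/L$ at some model in $\mathcal P$.*

Taking $\phi\equiv1$ shows that some restriction on the dependence is indispensable when $x$ and $K$ are large, however big the jumps are.

**Theorem 3.4 (Detection boundary).** *Fix $\alpha$, and fix an envelope with $\phi(0)>0$ such that $(1+\ell)^a\phi(\ell)$ is nondecreasing for some $a>0$. The dimension, the norm and $K,\Delta,\kappa,\sigma$ may vary with $n$. In (b) and (c), let $\mathbf s$ be the identity and let $K\to\infty$.*

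*(a) Suppose $x\phi(\Delta)\to0$ and $\kappa^2\Delta/\{\sigma^2\log(ex)\}\to\infty$. Then the block SD filter can be tuned, using the parameters of $\mathcal P$, so that $\inf_{\mathcal P}\mathrm{Power}\to1$, while its FDR is at most $\alpha$ for every $n$ and every model satisfying Conditions 3.1 and 3.2.*

*(b) Suppose that $x\phi(\Delta)\to\infty$, or that $x\to\infty$ and $\kappa^2\Delta/(\sigma^2\log x)\to0$. Then any procedures with FDR at most $\alpha$ on $\mathcal P$ satisfy $\limsup_n\inf_{\mathcal P}\mathrm{Power}\le\alpha$.*

*(c) Suppose $x\ge40$ and $n\phi(\Delta)/\Delta\to\infty$. Then any procedures with FWER at most $\alpha$ on $\mathcal P$ satisfy $\limsup_n\inf_{\mathcal P}\mathrm{Power}\le\alpha$.*

The logarithmic signal condition already arises for independent Gaussian noise. In that setting Davis & Walther[7] obtain explicit constants, under the different criterion of detecting all changes. The new feature is the mixing condition.

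Take $\phi(\ell)=\min\{1,A(1+\ell)^{-a}\}$ with $A>0$, and keep $\kappa/\sigma$ fixed. The first condition in (a) then implies the second, and the critical spacing for FDR control is

$$\Delta\asymp(n/K)^{1/(1+a)}.$$

By (c), FWER control fails for $\Delta\ll n^{1/(1+a)}$ whenever $x\ge40$ and $K\to\infty$. For example, let $a=1$, $K\asymp n^{1/2}$ and $\Delta\asymp n^{1/3}$. The block SD filter then finds all but a vanishing fraction of the changes, whereas no FWER procedure has limiting worst-case power above $\alpha$.

## Conclusions

For piecewise stationary data, serial dependence raises the FDR of the block SD filter by at most $6N\beta(g)/r$. For mean shifts under polynomial mixing and Condition 3.3, the resulting spacing requirement is optimal in order when the number of changes diverges.

The results concern block permutations, and no claim is made about the Gaussian multiplier filter under dependence. Control at exactly level $\alpha$ uses a known mixing envelope. The power guarantee also uses lower bounds on the spacing and the number of changes, although wrong bounds do not affect validity. Adaptation to these bounds, sharp constants, and the boundary for geometric mixing are not settled here.

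## Appendix: proofs

### Proof of Lemma 3.1

Let $X$ collect the observations before the gap preceding $\mathbf V_j$, and let $X'$ collect those after the gap following it. In the list

$$\mathcal L(X,\mathbf V_j,X'),\quad \mathcal L(X)\otimes\mathcal L(\mathbf V_j,X'),\quad \mathcal L(X)\otimes\mathcal L(\mathbf V_j)\otimes\mathcal L(X'),\quad \mathcal L(X,X')\otimes\mathcal L(\mathbf V_j),$$

consecutive laws are within $\beta(g)$ of each other, with coordinates matched in the obvious way. Replacing the factor $\mathcal L(\mathbf V_j)$ by $Q_k$ costs a further $d_{\rm TV}(\mathcal L(\mathbf V_j),Q_k)$. All other blocks are functions of $(X,X')$, and the detector's randomization is independent of the data. This proves the first claim. Under Condition 3.1, take $Q_k$ to be the common law of the validation blocks in segment $k$. ∎

### Proof of Theorem 3.1

The first inequality in (2) follows from the definition of $\mathcal T_r$.

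*Step 1: a pathwise bound.* Let $\hat t_k$ be the threshold (1) computed after replacing $W_k$ by $S_k$. Put $R^-_{-k}(t)=\#\{l\ne k:W_l\le-t\}$ and

$$A_k=\mathbf 1\{S_k\ge\hat t_k\}\min\Big\{\frac1r,\ \frac{\alpha M}{1+R^-_{-k}(\hat t_k)}\Big\}.$$

This is a function of $S_k$ and $(W_l)_{l\ne k}$ with values in $[0,1/r]$. If $G_k\in\mathcal T$, then $B_k=1$ and $\hat t_k=\hat t\le S_k$, and (1) gives $|\mathcal T|\ge\{1+R^-_{-k}(\hat t)\}/(\alpha M)$. Hence

$$\frac{\mathbf 1\{G_k\in\mathcal T\}}{|\mathcal T|\vee r}\le A_kB_k.$$

Next let $\mathcal B=\{k:B_k=0,\ S_k\ge\hat t_k\}$ and

$$t^\circ=\min\{t\in\mathcal W:R^-(t)\le\alpha M(R^+(t)+1)\}.$$

Take $k\in\mathcal B$. For $0<t\le S_k$, replacing $W_k=-S_k$ by $S_k$ lowers $R^-(t)$ by one and raises $R^+(t)$ by one. The inequalities defining $\hat t_k$ and $t^\circ$ therefore coincide on this range. Since $\hat t_k\le S_k$, it follows that $\hat t_k=t^\circ$.

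Every $k\in\mathcal B$ thus has $W_k\le-t^\circ$, so that $1+R^-_{-k}(\hat t_k)=R^-(t^\circ)\ge|\mathcal B|$. Consequently $\sum_kA_k(1-B_k)\le\alpha M$. Combining the two bounds gives

$$\frac{F(\mathcal T)}{|\mathcal T|\vee r}\le\alpha+\sum_{k\in\mathcal I_0}Y_k,\qquad Y_k:=A_k\Big(B_k-\frac{1-B_k}{M}\Big)\in\Big[-\frac1{Mr},\frac1r\Big].\tag{6}$$

*Step 2: resampling one interval.* Condition on $\mathcal Z^O$. This fixes the intervals, the set $\mathcal I_0$ and the choice of statistics. Let $P^O$ be the conditional law of $\mathcal Z^E$.

For a cycle $j$ inside a segment, let $\mathsf K_j$ be the Markov kernel that replaces coordinate $j$ by an independent draw from the reference law of that segment. Put $\epsilon_j^O=d_{\rm TV}(P^O,\mathsf K_jP^O)$. The distance between two joint laws with a common marginal is the mean distance between their conditional laws, so $\mathbb E\epsilon_j^O=\epsilon_j$.

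Fix $k\in\mathcal I_0$. Then $G_k$ lies in one segment. Let $P^{O,k}=(\prod_{j\in I_k}\mathsf K_j)P^O$. Markov kernels do not increase total variation, so telescoping the product yields

$$d_{\rm TV}(P^O,P^{O,k})\le\sum_{j\in I_k}\epsilon_j^O.\tag{7}$$

Under $P^{O,k}$, the blocks indexed by $I_k$ are i.i.d. and independent of all other blocks. Permuting them first by an independent uniform permutation $\pi$ leaves their law unchanged, and $\pi,\pi\pi_{k,1},\dots,\pi\pi_{k,M}$ are i.i.d. uniform. Thus $(T_{k,0},\dots,T_{k,M})$ is exchangeable. It is also independent of $(W_l)_{l\ne k}$, because the intervals are disjoint.

Since $S_k$ is symmetric, $B_k$ is Bernoulli with mean $1/(M+1)$ given $S_k$ and $(W_l)_{l\ne k}$. Hence $Y_k$ has mean zero under $P^{O,k}$.

*Step 3: summation.* The range of $Y_k$ has length at most $(1+1/M)/r$. By (7),

$$\mathbb E(Y_k\mid\mathcal Z^O)\le\frac{1+1/M}{r}\sum_{j\in I_k}\epsilon_j^O .$$

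The sets $I_k$ are disjoint, so each $\epsilon_j^O$ occurs at most once in the sum over $k\in\mathcal I_0$. Inequality (6) now gives the conditional statement, with $\sum_j\epsilon_j^O$ in place of $\Lambda$. Taking expectations gives (2), and Lemma 3.1 gives (3). ∎

### Proof of Theorem 3.2

*Step 1: accuracy of the centres.* Suppose that more than half of a list lies within $\rho$ of a point $\boldsymbol\mu$. Then the minimizing radius in the definition of the metric median is at most $2\rho$, and the minimizing ball contains a member of that majority. The median is therefore within $3\rho$ of $\boldsymbol\mu$.

Take $\rho=\kappa/40$, and consider a block inside a segment on which $\boldsymbol\mu_i=\boldsymbol\mu$. Since $\sigma/\sqrt w\le\rho$, each sub-block average is farther than $\rho$ from $\boldsymbol\mu$ with probability at most $1/16$. If the $D$ sub-blocks of a part were independent, at least half of them would be this far with probability at most $2^D16^{-D/2}=2^{-D}$.

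Splitting off one sub-block at a time shows that their joint law is within $D\phi(w)$ of the product of its marginals. The median of a part thus has error above $3\rho$ with probability at most $p_1=2^{-D}+D\phi(w)$.

Any two of parts 1, 3 and 5 are separated by at least $\lfloor h/5\rfloor$ observations. Both fail with probability at most $p_1^2+\phi(\lfloor h/5\rfloor)$. A union bound over the three pairs gives

$$\Pr\{\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|>9\kappa/40\}\le p .$$

Call a centre *accurate* if its error is at most $9\kappa/40$.

*Step 2: intervals without a change.* Let $Y$ count the $k\in\mathcal I_0$ with $S_k\ge\kappa/2$. Each of them has an inaccurate first or last training centre. Since $h\ge1$ and $J\ge8$, we have $h\ge\Delta/(9J)$. There are therefore at most $n/(4hJ)\le9n/(4\Delta)$ intervals. The random shift is independent of the data, so $\mathbb EY/K_n\le9xp/2$.

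*Step 3: intervals with a change.* Each change lies in a cycle with index between $J+1$ and $N-J$, because $\Delta\ge4h(J+1)$. It therefore belongs to some $G_k$, and it is the only change in that interval. The position of its cycle within $G_k$ is uniform on $\{1,\dots,J\}$. Call the change *good* if:

- its cycle is not among the first $u$ or last $u$ cycles of $G_k$;
- the first and last training centres and the first $u$ and last $u$ validation centres are accurate;
- all $M$ synthetic statistics are smaller than $u$.

For a good change, $S_k\ge22\kappa/40$, the first $u$ labels equal 1, and the last $u$ labels equal 0. Hence $T_{k,0}=u$ and $W_k>\kappa/2$.

Given the data and the set of $2u$ blocks that a permutation places at the two ends, at most one of their $\binom{2u}{u}\ge J$ equally likely divisions gives the value $u$. The number $X$ of changes that are not good thus satisfies

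$$\mathbb EX/K_n\le(2u+M)/J+(2u+2)p .$$

*Step 4: the threshold.* Suppose $X\le K_n/2$ and $Y\le K_n/2$. Since $\alpha M\ge4$,

$$1+R^-(\kappa/2)\le1+X+Y\le2K_n\le\alpha M(K_n-X)\le\alpha MR^+(\kappa/2).$$

The smallest element of $\mathcal W$ that is at least $\kappa/2$ has the same two counts, so it satisfies the inequality in (1). Thus $\mathcal T$ contains the intervals of all good changes. There are at least $\lceil K_n/2\rceil\ge r$ of them, so $\mathcal T_r=\mathcal T$. By Markov's inequality,

$$\mathrm{Power}\ge1-\frac{\mathbb EX}{K_n}-\Pr\Big(X>\frac{K_n}2\Big)-\Pr\Big(Y>\frac{K_n}2\Big)\ge1-\frac{3\,\mathbb EX+2\,\mathbb EY}{K_n},$$

which gives (4). ∎

### A stationary noise that imitates change points

Both lower bounds use the following construction. It suffices to construct a scalar sequence, which can then be multiplied by a fixed vector of norm one.

Let $L\ge3$ be odd and $H=(L-1)\Delta$. Define $f(j)=(-1)^{\lceil j/\Delta\rceil}$ for $1\le j\le H$, and $f(j)=0$ otherwise. The *burst* $f(\cdot-t)$ sums to zero and has $L$ changes, at $t,t+\Delta,\dots,t+H$.

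Let $m$ be an integer with $n_0:=\lfloor n/m\rfloor\ge4H$. For $i=1,\dots,m$, call $((i-1)n_0,in_0]$ the $i$-th *stratum*, and put

$$\Theta_i=\{(i-1)n_0+\Delta,\dots,in_0-\Delta-H\},\qquad\theta:=|\Theta_i|\ge n_0/2 .$$

Let $\eta_t$, $t\in\mathbb Z$, be Poisson with mean $\lambda\ge0$, and let $\xi_j$ be $N(0,\sigma^2/9)$, all independent. For a set $\Gamma$ consisting of at most one point from each $\Theta_i$, define

$$z_j=\kappa\sum_{t\in\Gamma}f(j-t)+\zeta_j,\qquad\zeta_j=\xi_j+\kappa\sum_{t\in\mathbb Z}\eta_tf(j-t).\tag{8}$$

The change points are the $L|\Gamma|$ jumps of the first sum. The bursts indexed by $\Gamma$ are called *true*.

**Lemma A.1.** *If $\lambda H\le\phi(L\Delta)/64$ and $L|\Gamma|\ge K$, then (8) belongs to $\mathcal P$.*

*Proof.* The noise is strictly stationary with mean zero. Conditions 3.1 and 3.4 hold by construction.

The observations before and after a gap of length $\ell$ share fewer than $H$ of the variables $\eta_t$, and none if $\ell\ge H$. Replace the shared variables by independent copies in the later observations. This produces the product law, and alters the sequence with probability at most $2\lambda H$. Hence $\beta(\ell)\le2\lambda H\,\mathbf 1\{\ell<H\}\le\phi(\ell)$.

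Finally, a burst contributes to $\sum_{j\in I}\zeta_j$ only if it straddles an end of $I$. The probability in Condition 3.3 is thus at most $2\lambda H+\Pr\{|N(0,1)|>3\}<1/16$. ∎

### Proof of Theorem 3.3

Take $m=\lceil K/L\rceil\le2K/L$. By (5), $x\ge512L^5$. Hence $n_0\ge xL\Delta/4\ge4H$ and $H/\theta\le8/x$.

If $x\phi(L\Delta)\ge512L^5$, set $\lambda=L^4/\theta$, so that $\lambda H\le\phi(L\Delta)/(64L)$. Otherwise set $\lambda=0$. Draw $t_i$ uniformly from $\Theta_i$, independently for each $i$, and let $\Gamma=\{t_1,\dots,t_m\}$. By Lemma A.1, every resulting model is in $\mathcal P$, with $K_n=mL$. It suffices to bound the power averaged over $\Gamma$.

*Step 1: reduction to locating a burst.* Call a stratum *crowded* if it contains more than $L^3$ right endpoints of reported intervals. If stratum $i$ is crowded, put $\mathcal A_i=\emptyset$. Otherwise let $\mathcal A_i$ be the set of $t\in\Theta_i$ for which $[t,t+H)$ contains such an endpoint. The set $\mathcal A_i$ is determined by the report, and it is covered by $L^3$ intervals of $H$ integers.

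If two reported intervals contain changes of the $i$-th true burst, the earlier one ends in $[t_i,t_i+H)$. In that case either the stratum is crowded or $t_i\in\mathcal A_i$. If $|\mathcal T|\le LK_n$, at most $m/L$ strata are crowded. Therefore

$$\frac{|\mathcal T|-F(\mathcal T)}{K_n}\le\mathbf 1\{|\mathcal T|>LK_n\}+\frac2L+\frac1m\sum_{i=1}^m\mathbf 1\{t_i\in\mathcal A_i\}.$$

When $|\mathcal T|>LK_n$, the false discovery proportion exceeds $1-1/L$. This event thus has probability at most $\alpha L/(L-1)\le\alpha+3/(2L)$. It remains to prove that $\Pr(t_i\in\mathcal A_i)\le5/(2L)$.

Condition on the other true starts, and let $\mathbb E_0$ denote expectation with the $i$-th true burst deleted.

*Step 2: the case $\lambda>0$.* Inserting a true burst at $t$ has the same effect on the data as adding one to $\eta_t$. The Poisson identity $\mathbb E\psi(\eta_t+1)=\mathbb E\{\eta_t\psi(\eta_t)\}/\lambda$ gives

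$$\Pr(t_i\in\mathcal A_i)=\frac1{\lambda\theta}\,\mathbb E_0\sum_{t\in\mathcal A_i}\eta_t .$$

Partition $\Theta_i$ into consecutive cells of $H$ points, the last possibly shorter. The set $\mathcal A_i$ meets at most $2L^3$ cells. The Poisson count $c$ of a cell satisfies $c\le1+\binom c2$, and the sum of $\mathbb E_0\binom c2$ over all cells is at most $\lambda^2H\theta/2$. Hence

$$\Pr(t_i\in\mathcal A_i)\le\frac{2L^3}{\lambda\theta}+\frac{\lambda H}2\le\frac2L+\frac1{128L}.$$

*Step 3: the case $\lambda=0$.* Here (5) holds through its second term. The likelihood ratio for inserting a burst at any $t$ has second moment $\exp(9\kappa^2H/\sigma^2)$ under $\mathbb E_0$. Apply the Cauchy–Schwarz inequality jointly over $t$ and the data, and use $|\mathcal A_i|\le L^3H$:

$$\Pr(t_i\in\mathcal A_i)\le\Big\{\frac{L^3H}{\theta}e^{9\kappa^2H/\sigma^2}\Big\}^{1/2}\le\Big\{\frac{8L^3}{512L^5}\Big\}^{1/2}=\frac1{8L}.$$

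The required bound holds in both cases. ∎

### Proof of Theorem 3.4

The assumption on the envelope gives

$$\phi(\ell')\le\Big(\frac{1+\ell}{1+\ell'}\Big)^a\phi(\ell)\qquad\text{for }\ell'\le\ell.\tag{9}$$

*Part (a).* Fix $J\ge8$. Use the filter of Theorem 3.2 at level $\alpha/2$, with $D=\lceil\log_2(Jx)\rceil$ and $r$ as in Corollary 3.1. Report nothing if $w=0$. Corollary 3.1 gives the FDR claim. The constants below may depend on $J$, $\alpha$ and $\phi$.

By (9), $\phi(\Delta)\ge\phi(0)(1+\Delta)^{-a}$. Thus $x\phi(\Delta)\to0$ forces $\Delta\to\infty$ and $D\asymp\log(ex)=O(\log\Delta)$. It follows that $h\asymp\Delta$ and $w\asymp\Delta/D\to\infty$. The signal assumption then gives $w\ge1600\sigma^2/\kappa^2$ for large $n$. Also $N\phi(h)=O\{Kx\phi(\Delta)\}=o(K)$, so $r\le\lceil K/2\rceil$ for large $n$.

Theorem 3.2 therefore applies. By (9), $\phi(w)=O\{D^a\phi(\Delta)\}$, and

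$$xp\le6x4^{-D}+O\Big(\{x\phi(\Delta)\}^2\frac{D^{2+2a}}{x}\Big)+O\{x\phi(\Delta)\}\le\frac6{J^2}+o(1).$$

Since $x\ge1$, inequality (4) yields

$$\liminf_n\inf_{\mathcal P}\mathrm{Power}\ge1-\frac{6u+3\lceil8/\alpha\rceil}{J}-\frac{6(6u+15)}{J^2}.$$

The right side tends to one as $J\to\infty$. A sufficiently slowly increasing sequence $J=J_n$ proves (a).

*Part (b).* Fix an odd $L\ge3$. In the first case, (9) gives $x\phi(L\Delta)\ge L^{-a}x\phi(\Delta)\to\infty$. In the second, $x\exp(-9L\kappa^2\Delta/\sigma^2)=x^{1-o(1)}\to\infty$. Theorem 3.3 applies for large $n$, and letting $L\to\infty$ proves (b).

*Part (c).* Fix an odd $L\ge3$ and $\nu>0$. Take $m=\lceil4K/L\rceil$, which tends to infinity. For large $n$, $m\le5K/L$, so $n_0\ge xL\Delta/10\ge4H$ and $m\theta\ge n/4$.

Put $\lambda=\nu/(m\theta)$. Then $\lambda H\le4\nu L\Delta/n$, which by (9) is eventually at most $\phi(L\Delta)/64$. Independently in each stratum, insert a true burst with probability $1/2$, at a uniform point of $\Theta_i$. The event $\{|\Gamma|\ge m/4\}$ has probability tending to one, and on it the model belongs to $\mathcal P$. The overall probability of a false discovery is thus at most $\alpha+o(1)$.

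Let $\mathcal F$ be generated by the counts $\eta_t+\mathbf 1\{t\in\Gamma\}$, the $\xi_j$ and the randomization of the procedure. The report is $\mathcal F$-measurable. Call stratum $i$ *single* if its counts over $\Theta_i$ sum to one. A given single configuration arises from a true burst with probability $e^{-\lambda\theta}/(2\theta)$, and from noise with probability $\lambda e^{-\lambda\theta}/2$. Given $\mathcal F$, single strata therefore contain a true burst independently, each with probability $(1+\nu/m)^{-1}$.

Let $Y$ be the number of single strata that contain an entire reported interval. Such an interval is false unless its stratum has a true burst. Hence $\Pr\{F(\mathcal T)=0\mid\mathcal F\}\le(1+\nu/m)^{-Y}$, and

$$\Pr(Y>m/L)\le\alpha+e^{-\nu/L}+o(1).$$

Let $Z=\sum_i\sum_{t\in\Theta_i}\eta_t$, so that $\mathbb EZ=\nu$. At most $Z$ strata have a true burst without being single. If three reported intervals contain changes of the same true burst, the middle one lies entirely in its stratum. On $\{|\Gamma|\ge m/4\}$ it follows that

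$$\frac{|\mathcal T|-F(\mathcal T)}{K_n}\le\frac{2|\Gamma|+L(Y+Z)}{L|\Gamma|}\le\frac2L+\frac{4(Y+Z)}m .$$

The left side is also at most one. Averaging over this event gives

$$\limsup_n\inf_{\mathcal P}\mathrm{Power}\le\alpha+e^{-\nu/L}+6/L .$$

Let $\nu\to\infty$ and then $L\to\infty$. ∎

## References

[1] Hao N, Niu YS, Zhang H. 2013. Multiple change-point detection via a screening and ranking algorithm. *Statistica Sinica* 23:1553–1572

[2] Li H, Munk A, Sieling H. 2016. FDR-control in multiscale change-point segmentation. *Electronic Journal of Statistics* 10:918–959

[3] Zou C, Wang G, Li R. 2020. Consistent selection of the number of change-points via sample-splitting. *The Annals of Statistics* 48:413–439

[4] Chen H, Ren H, Yao F, Zou C. 2023. Data-driven selection of the number of change-points via error rate control. *Journal of the American Statistical Association* 118:1415–1428

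[5] Sun A, Bi J, Liu JY. 2026. A synthetic data approach for FDR control in change-point detection. *Statistics Innovation* 3:e002

[6] Wei Z, Bao Y, Ren H, Chen N. 2026. Interval localization for multiple change-points with error rate control. *arXiv* 2610.10271

[7] Davis L, Walther G. 2026. An optimal false discovery rate controlling procedure for changepoint detection. *arXiv* 2608.00219

[8] Zhang X. 2026. Mirror and knockoff+ thresholds under dependence. *arXiv* 2607.17084

[9] Cheng D, He Z, Schwartzman A. 2020. Multiple testing of local extrema for detection of change points. *Electronic Journal of Statistics* 14:3705–3729

[10] Dette H, Schüler T, Vetter M. 2018. Multiscale change point detection for dependent data. *arXiv* 1811.05956

[11] Cho H, Kirch C. 2019. Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *arXiv* 1910.12486

[12] Yu B. 1994. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability* 22:94–116

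[13] Kirch C. 2007. Block permutation principles for the change analysis of dependent data. *Journal of Statistical Planning and Inference* 137:2453–2474

[14] Barber RF, Candès EJ. 2015. Controlling the false discovery rate via knockoffs. *The Annals of Statistics* 43:2055–2085

[15] Gimenez JR, Zou J. 2019. Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*

[16] Barber RF, Candès EJ, Samworth RJ. 2020. Robust inference with knockoffs. *The Annals of Statistics* 48:1409–1431

[17] Barber RF, Candès EJ, Ramdas A, Tibshirani RJ. 2023. Conformal prediction beyond exchangeability. *The Annals of Statistics* 51:816–845

[18] Nemirovsky AS, Yudin DB. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley

[19] Hsu D, Sabato S. 2016. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* 17(18):1–40
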